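# Exchanging Explicit Knowledge in a Logic of Awareness: The Length, Outcome, and Logic of a Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Awareness-Based Indistinguishability Logic (AIL) of Kubono and Tojo, explicit knowledge is evaluated along chains of possible worlds, and ruling out one world may break a chain. We ask what happens when agents publicly tell each other everything they explicitly know, with their awareness unchanged. Speaking once is not enough. Two agents who are aware of the same $k$ atoms may make $2^k-1$ informative reports. This bound is exact, and unawareness of one atom suffices to attain it. When awareness sets are finite and everyone keeps speaking, the discussion nevertheless has an outcome independent of the order of the speakers. We prove that no nesting of common and distributed knowledge defines this outcome. We then extend AIL with an operator for a complete discussion in any group. Over a countably infinite set of atoms, we give a sound and weakly complete Hilbert system, prove the finite model property, and show that satisfiability is EXPTIME-complete. In contrast, quantifying over the intermediate stages of a two-agent discussion makes validity not recursively enumerable.

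*Keywords*: Awareness, Explicit knowledge, Group knowledge, Public announcement, Epistemic logic.

## 1 Introduction

Logics of awareness avoid logical omniscience by separating what an agent knows implicitly from what she knows explicitly. In the logic of Fagin and Halpern [8] (henceforth, FH logic), explicit knowledge is implicit knowledge of which the agent is aware. Kubono and Tojo [16] strengthened this definition. In their logic AIL, an explicitly known proposition must hold along every chain of worlds in which each step is invisible to the agent, either for lack of information or for lack of awareness.

This change has a consequence for communication. When an announcement removes a world from a chain, the worlds beyond it may become unreachable, although the announcement did not exclude them. A hearer can thus acquire explicit knowledge that does not follow from her old explicit knowledge together with what she heard. She then has something new to say, and the first speaker may profit in the same way. Hence, we ask: *if agents keep telling each other everything they explicitly know, how long do they talk, what do they know in the end, and can we reason about it?*

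We treat reports as truthful public announcements that leave awareness unchanged. Our answers are as follows.

- With finite awareness sets, every discussion in which each member keeps speaking ends in the same set of worlds (Theorem 1). With common awareness of $k$ atoms, the greatest possible number of informative reports is $2^k-1$ (Theorems 1 and 2).
- The outcome is not definable by nested common and distributed knowledge, even on finite models with common awareness (Theorem 3).
- Over a countably infinite set of atoms, the logic of complete discussions is axiomatizable, has the finite model property, and is EXPTIME-complete (Theorems 4–7).
- A quantifier over the stages of a discussion destroys recursive axiomatizability (Theorem 8).

The third result is the main one. A complete discussion is an unbounded iteration of announcements, and such iteration is undecidable in general [17].

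The paper proceeds as follows. Section 2 gives an example. Section 3 defines the logic and determines the outcome and length of a discussion. Section 4 treats expressivity, Section 5 the Hilbert system and complexity, and Section 6 the quantifier over stages. Section 7 discusses related work, and Section 8 concludes.

## 2 An Example with Awareness and Discussion

### 2.1 A Motivating Example

**Example 1.** An acute angle of a right triangle measures $30^\circ$, $45^\circ$, or $60^\circ$. In fact it measures $30^\circ$. Student $a$ has compared the legs, so she can tell whether it is $45^\circ$. Student $b$ has only glanced at the figure, and the angle looked narrow to her ($q$). An angle of $30^\circ$ always looks narrow, one of $60^\circ$ never does, and one of $45^\circ$ may or may not. Both students are aware of the propositions $p_{30},p_{45},p_{60}$ stating the measure. Neither is aware of $q$.

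In AIL, $b$ explicitly knows nothing further about the angle. Her glance does not separate $30^\circ$ from a narrow-looking $45^\circ$. Her awareness does not separate the two ways in which $45^\circ$ can look. Finally, a wide-looking $45^\circ$ is not separated from $60^\circ$. Student $a$ explicitly knows $\neg p_{45}$, and this is all that their explicit knowledge jointly entails.

Let $b$ speak first. She has nothing to contribute, and $a$ then reports $\neg p_{45}$. Each has now said everything she knew. However, the chain from $30^\circ$ to $60^\circ$ is broken, so $b$ now knows $p_{30}$ explicitly and can make a second, informative report.

### 2.2 Reports and Indistinguishability

By a *report* we mean a statement of all that the speaker explicitly knows. It excludes the worlds at which her explicit knowledge would have been different.

The behavior in Example 1 cannot occur in FH logic on a finite model in which all agents are aware of one fixed set of atoms. To see this, contract the model by bisimilarity over those atoms. A report then restricts it to the speaker's information cell. Her relation is total there and remains total in further submodels and contractions, so she never has anything to add. The long discussions below, all of which have common awareness, are therefore due to the definition of explicit knowledge in AIL.

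## 3 A Logic of Discussion

### 3.1 Language

Let $\mathcal P$ be a countably infinite set of atoms and $\mathcal G$ a finite set of agents containing distinct $a$ and $b$. A *group* is a non-empty subset of $\mathcal G$, and we identify $i$ with $\{i\}$. A *protocol* is a finite sequence of groups, and $\varepsilon$ is the empty one. A *word* is a protocol consisting of single agents.

**Definition 1.** The language $\mathcal L_{DAIL}$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid E_i\varphi\mid I_i^u\varphi\mid[\approx]_i^u\varphi\mid O_u\varphi\mid[!G]\varphi,$$
where $p\in\mathcal P$, $i\in\mathcal G$, $G$ is a group, and $u$ is a protocol.

The formula $[!G]\varphi$ reads "after a complete discussion in $G$, $\varphi$ holds." For $G=\{i\}$, the discussion is one report. The operators indexed by protocols serve the axiomatization: $O_u$ ranges over the worlds that survive $u$. We write $I_i$, $[\approx]_i$, and $[\circ^+]_i$ for $I_i^\varepsilon$, $[\approx]_i^\varepsilon$, and $O_i$, so the language of AIL is a fragment of ours.

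### 3.2 Semantics

**Definition 2** ([16]). An *epistemic model with awareness* is $M=\langle W,\{\sim_i,\mathscr A_i\}_{i\in\mathcal G},V\rangle$. Here $W\neq\emptyset$, each $\sim_i$ is an equivalence relation on $W$, each $\mathscr A_i:W\to2^{\mathcal P}$ is constant on $\sim_i$-classes, and $V$ is a valuation. The *A-equivalence* $w\approx_i w'$ holds iff $\mathscr A_i(w)=\mathscr A_i(w')$ and the two worlds agree on the atoms in this set.

A model has *common awareness* $X$ if $\mathscr A_i(w)=X$ for all $i$ and $w$. We then write $\approx$ for every $\approx_i$. The restriction of $M$ to a non-empty $S\subseteq W$ is $M|S$. Its A-equivalences are the restrictions of those of $M$. We write $\rho\sqcup\rho'$ for the equivalence relation generated by $\rho\cup\rho'$.

**Definition 3.** An *$i$-link* is a pair in ${\sim_i}\cup{\approx_i}$. A set $S$ is *$i$-connected* if any two of its worlds are joined by a chain of $i$-links inside $S$. It is *$G$-connected* if it is $i$-connected for every $i\in G$.

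A union of $G$-connected sets with a common world is $G$-connected. Hence every set is partitioned into its maximal $G$-connected subsets, its *$G$-components*. We define equivalence relations $\Theta_u$ as follows: $\Theta_\varepsilon=W\times W$, and the classes of $\Theta_{uG}$ are the $G$-components of the classes of $\Theta_u$. The class of $w$ is $\Theta_u(w)$.

In particular, $\Theta_i={\sim_i}\sqcup{\approx_i}$ is the EK-accessibility relation of [16].

**Definition 4.** Atoms and Boolean connectives are interpreted as usual. Let $At(\varphi)$ be the set of atoms in $\varphi$.

- $M,w\vDash A_i\varphi$ iff $At(\varphi)\subseteq\mathscr A_i(w)$.
- $I_i^u$, $[\approx]_i^u$, and $O_u$ are the necessity operators of ${\sim_i}\cap\Theta_u$, ${\approx_i}\cap\Theta_u$, and $\Theta_u$, respectively.
- $M,w\vDash E_i\varphi$ iff $M,w\vDash A_i\varphi\wedge O_i\varphi$.
- $M,w\vDash[!G]\varphi$ iff $M|\Theta_G(w),w\vDash\varphi$.

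Lemma 1 and Theorem 1 justify the last clause for finite awareness sets. We use the same clause for infinite ones. By Theorem 5, admitting them does not affect validity.

**Lemma 1.** *If $\mathscr A_i(w)$ is finite, then $w'\in\Theta_i(w)$ iff $w$ and $w'$ satisfy the same formulae of the form $E_i\varphi$.*

*Proof.* From left to right, $\Theta_i$ is an equivalence relation preserving $\mathscr A_i$. Conversely, the formulae $E_i(p\vee\neg p)$ show that both worlds have the same awareness set $X$. If $X=\emptyset$, then $w\approx_iw'$. Otherwise, let $\varphi$ be the disjunction of the complete descriptions over $X$ of the worlds in $\Theta_i(w)$. Then $E_i\varphi$ holds at $w$, so $\varphi$ holds at $w'$. Thus $w'$ is A-equivalent to a world in $\Theta_i(w)$. ∎

### 3.3 Basic Properties

**Definition 5.** $G_1\dots G_m\sqsubseteq H_1\dots H_n$ iff there is a weakly increasing map $f:\{1,\dots,m\}\to\{1,\dots,n\}$ with $G_k\subseteq H_{f(k)}$ for all $k$.

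This is a preorder. Note that $u\sqsubseteq vi$ iff $ui\sqsubseteq vi$. If the last group of $u$ contains $i$, then $ui\sqsubseteq u$.

**Lemma 2.**

1. *If $u\sqsubseteq v$, then $\Theta_v\subseteq\Theta_u$.*
2. *An $i$-link in $\Theta_u$ is in $\Theta_{ui}$.*
3. *If $S$ is a class of $\Theta_G$, then the relation $\Theta_u$ of $M|S$ is the restriction of $\Theta_{Gu}$ to $S$.*

*Proof.* For (1), we show $\Theta_{H_1\dots H_{f(k)}}\subseteq\Theta_{G_1\dots G_k}$ by induction on $k$. A class of the former is $G_k$-connected and, by the induction hypothesis, lies in a class of $\Theta_{G_1\dots G_{k-1}}$. It therefore lies in a $G_k$-component of that class. Item (2) holds because the two ends of an $i$-link form an $i$-connected set. Item (3) follows by induction on $u$. ∎

A report is *informative* if it removes a world.

**Theorem 1.** *Let $\mathscr A_i(w)$ be finite for each $i\in G$, and let every member of $G$ occur infinitely often in a sequence $i_1,i_2,\dots$ over $G$. Then $\Theta_{i_1\dots i_n}(w)=\Theta_G(w)$ for all large $n$. With common awareness of $k$ atoms, at most $2^k-1$ reports are informative.*

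*Proof.* By Lemma 2, no report removes a world of $\Theta_G(w)$. After the first report of $i$, the remaining worlds meet at most $2^{|\mathscr A_i(w)|}$ classes of $\approx_i$. Each later informative report of $i$ removes all that remains of at least one of them. Hence the remaining set stabilizes. Since every member speaks again, the stable set is $G$-connected, so it equals $\Theta_G(w)$.

With common awareness, each informative report removes one of at most $2^k$ classes of $\approx$, and never that of $w$. ∎

Every class of $\bigcap_{i\in G}{\sim_i}$ is $G$-connected. Therefore
$$\bigcap_{i\in G}{\sim_i}\ \subseteq\ \Theta_G\ \subseteq\ \bigcap_{i\in G}\Theta_i .$$
Thus the outcome lies between the pooled explicit knowledge and the distributed implicit knowledge of the group.

One may prefer reports that also make the hearers aware of the speaker's atoms. If each $\mathscr A_i$ is constant and finite, this leads to the outcome of the model in which the members of $G$ pool their awareness at the start. Indeed, a link for the pooled awareness is a link for any smaller awareness, so that outcome is never cut. Once everyone has spoken, Theorem 1 applies.

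### 3.4 The Length of a Discussion

Let $\Pi$ be a finite set and $\lambda:\Pi\to\{1,\dots,m,\infty\}$ a surjection. Odd levels *belong to* $a$, even levels to $b$, and $\infty$ to nobody. The *clock model* has the worlds $\Pi\times\{0,1\}$, where $(\pi,e)$ has level $\lambda(\pi)$. It has common awareness of finitely many atoms, on which two worlds agree iff their first components are equal. For $i\in\{a,b\}$, the classes of $\sim_i$ are the non-empty sets among the following:

- the *hub*, consisting of all $(\pi,0)$ whose level does not belong to $i$;
- for each $n\le m+1$ belonging to $i$, the set of all worlds of level $n$ together with all $(\pi,1)$ of level $n-1$;
- the singletons $\{(\pi,1)\}$ of level $\infty$.

The relations of other agents are arbitrary.

**Lemma 3.** *Let $a$ and $b$ report alternately, starting with $a$, at a world of level $\infty$. For $n\le m$, the $n$-th report removes exactly the worlds of level $n$. Later reports remove nothing.*

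*This remains true if we add worlds $\Pi\times\{2\}$ that form $\sim_i$-classes among themselves, provided each new world whose level belongs to $i$ is alone in its $\sim_i$-class.*

*Proof.* Suppose the levels at least $n$ remain and $i$ makes the $n$-th report. A world of level $n$ has no $i$-link to a higher level. Consider a world of level $l>n$. If $l$ does not belong to $i$, the world is A-equivalent to a world in the hub. Otherwise $l\ge n+2$, and two links lead from it to a world of level $l-1>n$, which does not belong to $i$. So the levels above $n$ form one $i$-component. Finally, level $\infty$ is connected through both hubs. ∎

**Theorem 2.** *Let $X$ be a set of $k$ atoms, $q\notin X$, and $2^X=K_0\supsetneq K_1\supsetneq\dots\supsetneq K_m\ne\emptyset$. There is a pointed model with common awareness $X$, whose worlds are the valuations of $X\cup\{q\}$, with the following properties.*

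- *When $a$ and $b$ alternate, the $n$-th report leaves exactly the worlds whose restriction to $X$ is in $K_n$.*
- *The actual world is alone in its $\sim_a$-class and in its $\sim_b$-class.*

*In particular, the bound $2^k-1$ is attained.*

*Proof.* Apply Lemma 3 to $\Pi=2^X$, giving level $n$ to $K_{n-1}\setminus K_n$ and level $\infty$ to $K_m$. Let $q$ record the second component, and choose an actual world $(\pi,1)$ with $\pi\in K_m$. ∎

Thus the students may talk for exponentially long about facts that both implicitly knew from the start.

### 3.5 A Representation of the Motivating Example

Let $w_1,\dots,w_4$ satisfy $p_{30}\wedge q$, $p_{45}\wedge q$, $p_{45}\wedge\neg q$, and $p_{60}\wedge\neg q$, respectively. The $\sim_a$-classes are $\{w_1,w_4\}$ and $\{w_2,w_3\}$. The $\sim_b$-classes are $\{w_1,w_2\}$ and $\{w_3,w_4\}$. The only non-trivial $\approx$-class is $\{w_2,w_3\}$. Then
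$$\Theta_b(w_1)=W,\qquad\Theta_{ba}(w_1)=\{w_1,w_4\},\qquad\Theta_{bab}(w_1)=\{w_1\}.$$
Hence $w_1$ satisfies $[!b][!a]\neg E_ap_{30}$ and $[!\{a,b\}]E_ap_{30}$.

## 4 A Comparison with Nested Group Knowledge: Expressivity

Distributed knowledge intersects equivalence relations, and common knowledge joins them. Arbitrary nestings of the two operations were studied by Shi [19].

**Definition 6.** A *term* is built from $\sim_i$, $\approx_i$, and $W\times W$ by $\cap$ and $\sqcup$. The language $\mathcal L_{LAT}$ has atoms, Boolean connectives, the operators $A_i$, and a necessity operator for each term.

This language expresses AIL. It also has a term for every finite sequence of reports, since $\Theta_{xi}=({\sim_i}\cap\Theta_x)\sqcup({\approx_i}\cap\Theta_x)$. We show that it cannot express a complete discussion. We first give a way of building models, which is used again in Section 5.

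**Lemma 4.** *Let $\Pi$ be a finite non-empty set of* points, *each carrying a valuation and awareness sets over a finite $P_0\subseteq\mathcal P$. For each symbol $r\in\{\sim_i,\approx_i\mid i\in\mathcal G\}$, let a family of subsets, the* $r$-cells, *cover $\Pi$. Assume that $i$'s awareness set is constant on each $\sim_i$-cell and each $\approx_i$-cell, and that the values of its atoms are constant on each $\approx_i$-cell. Then there is a finite model with finite awareness sets such that:*

1. *its worlds are the tuples $(\pi,(c_r)_r)$, where each $c_r$ is an $r$-cell containing $\pi$, and two worlds are $r$-related iff they have the same $c_r$;*
2. *for $p\in P_0$, the formulae $p$ and $A_ip$ have the values given by the point;*
3. *if $S\subseteq\Pi$ is connected by pairs lying in a common $\sim_i$-cell or $\approx_i$-cell, then the worlds over $S$ form an $i$-connected set.*

*If all given awareness sets are equal and all $\approx_i$-cells are the blocks of one partition, the model can be chosen with common awareness.*

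*Proof.* Define the worlds and $\sim_i$ by (1). For each $\approx_i$-cell $c$, take a fresh atom true exactly where $c_{\approx_i}=c$, and add it to all awareness sets of $i$. The remaining atoms outside $P_0$ are false. By the fresh atoms and the assumption, the A-equivalence of $i$ is the relation stated in (1). In the last case of the lemma, the same fresh atoms serve all agents.

Two worlds over one point are joined by two $i$-links, through a world with the $\sim_i$-cell of the first and the $\approx_i$-cell of the second. Two points in a common $r$-cell carry $r$-related worlds. This gives (3). ∎

**Theorem 3.** *No formula of $\mathcal L_{LAT}$ is equivalent to $[!\{a,b\}]E_ap$, even on finite models with common awareness.*

*Proof.* Let the terms of $\psi\in\mathcal L_{LAT}$ have at most $d$ operations each, and put $n=d+5$. We build models $M_1$ and $M_2$ on the points $\{0,1,2,3\}^n$, with $P_0=At(\psi)\cup\{p\}$. The atom $p$ is true at the strings with even sum, and the other atoms of $P_0$ are false. All given awareness sets are $\{p\}$.

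For two distinct points, let $\delta$ be the length of their longest common prefix. We color the pair as follows.

- If $\delta<n-1$, the color is $a$ for odd $\delta$ and $b$ for even $\delta$.
- If $\delta=n-1$, the color in $M_1$ is $a$. In $M_2$ it is $a$ if the last entries differ by one, and $b$ otherwise.

For $i\in\{a,b\}$, let $k_i\in\{n-3,n-2\}$ be the value of $\delta$ with color $i$. Let $\sigma_i$ exchange $0$ with $1$ and $2$ with $3$ in entry $k_i+1$. This changes the value of $p$. The $\sim_i$-cells are the sets $\{\pi,\pi',\sigma_i\pi,\sigma_i\pi'\}$, where $\{\pi,\pi'\}$ has color $i$ and $\delta\ne k_i$. They cover the points. Every pair in such a cell has color $i$, as one checks separately for $\delta<k_i$ and $\delta>k_i$. All other cells are singletons. Lemma 4 gives the two models, and $\approx$ means having the same point.

*The values of terms.* Let $\Lambda^k$ relate worlds whose points share their first $k$ entries, so $\Lambda^n={\approx}$. Put $\alpha^k={\sim_a}\cap\Lambda^k$ and $\beta^k={\sim_b}\cap\Lambda^k$, and call $k$ the *index*. The following hold in both models.

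- $\alpha^k\cap\beta^l$ is the identity, since no pair has both colors.
- $\alpha^n\sqcup\beta^n={\approx}$, since the two cells at a point are chosen independently.
- For $k\le d$, we have $\alpha^k\sqcup{\approx}=\Lambda^{k'}$, where $k'$ is the least odd number with $k'\ge k$. Indeed, an $a$-colored pair with $\delta\ge k$ has $\delta\geq k'$. Conversely, for two points sharing $k'$ entries, some third point has $\delta=k'$ with both, and $k'<k_a$. The same holds for $\beta^k$ with "even" in place of "odd."

These facts determine all meets and joins of relations with indices in $\{0,\dots,d,n\}$. A meet is the identity or takes the larger index. A join of two $\alpha$'s or two $\beta$'s takes the smaller index. Any other join of two indexed relations contains $\approx$, so it is computed by first joining each argument with $\approx$.

By induction, a term with $e\le d$ operations denotes the identity or one of $\Lambda^k,\alpha^k,\beta^k$, with $k\le e$ or $k=n$. It denotes the same item of this list in both models.

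The identity and the relations of index $n$ preserve $p$. Every class of a relation of index at most $d$ contains both values of $p$, because $\sim_i$-cells are closed under $\sigma_i$. Thus having the same value of $p$ is a bisimulation between $M_1$ and $M_2$ for the operators of $\psi$.

*The outcomes.* In $M_1$, an $\{a,b\}$-connected set lies over one point. Otherwise, take the least $\delta$ among its pairs of distinct points. All pairs with this $\delta$ have one color, so the links of the other agent inside the set preserve entry $\delta+1$. This contradicts connectedness. Hence $[!\{a,b\}]E_ap$ holds at all $p$-worlds of $M_1$.

In $M_2$, consider the four points with a given prefix of length $n-1$. Their last entries form the $a$-path $0,1,2,3$ and the $b$-path $2,0,3,1$. The worlds over them are $\{a,b\}$-connected and include $\neg p$-worlds. Hence the formula fails everywhere in $M_2$, and it is not equivalent to $\psi$. ∎

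## 5 Hilbert System **DAIL**

Table 1 presents the system. There, $\Box$ ranges over all $I_i^u$, $[\approx]_i^u$, and $O_u$, which we call *boxes*. The symbol $\Box_i^u$ stands for $I_i^u$ throughout an axiom or for $[\approx]_i^u$ throughout it.

**Table 1.** Axiom schemata and inference rules of **DAIL**.

| Name | Schema or rule |
|---|---|
| TAUT, S5 | Propositional tautologies; K, T, and 5 for each $\Box$ |
| AP | $A_i\varphi\leftrightarrow\bigwedge_{p\in At(\varphi)}A_ip$ |
| KA | $A_ip\to I_iA_ip\wedge[\approx]_iA_ip$ |
| AV | $A_ip\wedge p\to[\approx]_ip$ |
| EA | $E_i\varphi\leftrightarrow A_i\varphi\wedge O_i\varphi$ |
| MON | $O_u\varphi\to O_v\varphi$, for $u\sqsubseteq v$ |
| LINK | $(O_u\varphi\vee\Box_i^u\varphi)\to\Box_i^v\varphi$, for $u\sqsubseteq vi$ |
| IND | $O_{uG}(\varphi\to I_i^{uG}\varphi\wedge[\approx]_i^{uG}\varphi)\to(\varphi\to O_{uG}\varphi)$, for $i\in G$ |
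| R1 | $[!G]p\leftrightarrow p$ and $[!G]A_ip\leftrightarrow A_ip$ |
| R2 | $[!G]\neg\varphi\leftrightarrow\neg[!G]\varphi$ and $[!G](\varphi\wedge\psi)\leftrightarrow[!G]\varphi\wedge[!G]\psi$ |
| R3 | $[!G]O_u\varphi\leftrightarrow O_{Gu}[!G]\varphi$ and $[!G]\Box_i^u\varphi\leftrightarrow\Box_i^{Gu}[!G]\varphi$ |
| Rules | Modus Ponens; necessitation for each $\Box$ and each $[!G]$ |

The characteristic axiom is IND: one operator satisfies a separate induction principle for every member of the group. No axiom states that a component is *maximal*. The completeness proof must therefore build a model in which no larger set is accidentally connected for all members.

### 5.1 Soundness

**Theorem 4.** *If $\vdash\varphi$, then $\vDash\varphi$.*

*Proof.* MON follows from Lemma 2(1), and LINK from Lemma 2(1) and 2(2). IND holds because each class of $\Theta_{uG}$ is $i$-connected. R3 follows from Lemma 2(3), since all worlds in a class of $\Theta_G$ lead to the same restricted model. The other axioms and the rules follow directly from the definitions. ∎

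### 5.2 Completeness

A formula is *static* if it is built from formulae $p$ and $A_ip$ by Boolean connectives and boxes.

**Lemma 5.** *Every formula is provably equivalent to a static formula computable in polynomial time.*

*Proof.* Eliminate $E_i$ by EA and compound awareness formulae by AP. Then eliminate the innermost dynamic operators first, using R1–R3. Replacement of equivalents under $[!G]$ follows from R2 and necessitation. In the result, each protocol is prefixed with the groups of the dynamic operators above it, and each awareness operator has become a conjunction over atoms. So the size is polynomial. ∎

Fix a finite $P_0\subseteq\mathcal P$ and a finite set $U$ of protocols that contains $\varepsilon$ and is closed under prefixes. We say that $i$ *owns* the symbols $\sim_i$ and $\approx_i$.

**Definition 7.** A *pseudo-model* is a finite non-empty set $T$ whose elements carry valuations and awareness sets over $P_0$. It has equivalence relations $\theta_u$ and $r_u$ for all $u\in U$ and all symbols $r$, with $\theta_\varepsilon=T\times T$. For $u,v\in U$, we require:

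- (P1) If $u\sqsubseteq v$, then $\theta_v\subseteq\theta_u$.
- (P2) If $i$ owns $r$ and $u\sqsubseteq vi$, then $r_v\subseteq r_u\cap\theta_u$.
- (P3) If the last group of $u$ contains $i$, then $\theta_u\subseteq(\sim_i)_u\sqcup(\approx_i)_u$.
- (P4) Both $(\sim_i)_\varepsilon$ and $(\approx_i)_\varepsilon$ preserve $i$'s awareness set, and the latter preserves the values of its atoms.

Static formulae over $P_0$ and $U$ are evaluated by reading $O_u$, $I_i^u$, and $[\approx]_i^u$ along $\theta_u$, $(\sim_i)_u$, and $(\approx_i)_u$.

**Lemma 6.** *A consistent static formula $\varphi$ holds in some pseudo-model.*

*Proof.* We follow the method of Kozen and Parikh [14]. Let $P_0=At(\varphi)$, and let $U$ consist of $\varepsilon$ and the prefixes of the protocols in $\varphi$. Let $\Phi$ consist of the subformulae of $\varphi$ and all $p$ and $A_ip$ with $p\in P_0$.

For $t\subseteq\Phi$, let $\hat t$ be the conjunction of the members of $t$ and the negations of the other members of $\Phi$. Let $T_0$ be the set of $t$ with $\hat t$ consistent. The valuation and awareness sets are read off from $t$. For $S\subseteq T_0$, put $\chi_S=\bigvee_{t\in S}\hat t$. Then $\vdash\chi_{T_0}$.

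For each box with protocol in $U$, relate $t$ to $t'$ if $\hat t\wedge\neg\Box\neg\hat t'$ is consistent. This relation is reflexive and symmetric by S5, and we assign its transitive closure to $\Box$. Since $\vdash\chi_{T_0}$ and distinct $\hat t$ are incompatible, normal modal reasoning gives
$$S\text{ is closed under the relation of }\Box\quad\text{iff}\quad\vdash\chi_S\to\Box\chi_S.\tag{1}$$

By (1), MON and LINK give (P1) and (P2), while KA and AV give (P4). For (P3), let $S$ be a class of $(\sim_i)_u\sqcup(\approx_i)_u$. Then $\vdash\chi_S\to I_i^u\chi_S\wedge[\approx]_i^u\chi_S$. Necessitation and IND give $\vdash\chi_S\to O_u\chi_S$, so $S$ is closed under $\theta_u$.

We show by induction that $\psi\in\Phi$ holds at $t$ iff $\psi\in t$. Only boxes need attention. By S5 and (1), the set $\{t\mid\Box\psi\in t\}$ is closed under the relation of $\Box$, and by T all its members contain $\psi$. Conversely, suppose all members of the class $S$ of $t$ contain $\psi$. Then $\hat t\to\chi_S$, $\chi_S\to\Box\chi_S$, and $\Box\chi_S\to\Box\psi$ are provable. Hence $\Box\psi\in t$.

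Finally, restrict to the $\theta_\varepsilon$-class of an element containing $\varphi$. All relations are contained in $\theta_\varepsilon$, so truth is preserved. ∎

The next lemma is the central step. Each point of the model will have one coordinate for every sufficiently short word $x$. The cells are designed so that the reports $x$ reveal this coordinate, and a protocol $u$ reveals only the coordinates $x\sqsubseteq u$.

**Lemma 7.** *A static formula that holds in a pseudo-model holds in a finite model with finite awareness sets.*

*Proof.* Let $n$ exceed the length of every protocol in $U$. For $u\in U$, form a word $x(u)$ by replacing each group with $n$ consecutive copies of a list of its members. Then $x(u)\sqsubseteq u$. Moreover, for $v\in U$,
$$x(u)\sqsubseteq vi\quad\text{implies}\quad u\sqsubseteq vi.\tag{2}$$
Indeed, a weakly increasing map into $vi$ increases at most $n-1$ times. So for each group of $u$, some whole copy of its list is mapped to a single position.

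*Points and cells.* Let $\mathcal X$ be the set of non-empty words no longer than the longest $x(u)$. Let $Z$ be a finite set with at least $3+|T|\,2^{|U|}$ elements. The points are the pairs $(t,z)\in T\times Z^{\mathcal X}$. We call $t$ the *type*, and it supplies the valuation and awareness sets.

Let $i$ own $r$. For a word $x$, put $U_x^i=\{v\in U\mid x\sqsubseteq vi\}$. Define an equivalence relation on $T\times\{0,1\}^U$ by declaring $(t,s)\equiv_x^r(t',s')$ iff

- $(t,t')$ is in the equivalence relation generated by the $r_v$ with $v\in U_x^i$, and
- $s$ and $s'$ agree outside $U_x^i$.

Since $U_x^i=U_{xi}^i$, we have
$${\equiv_x^r}={\equiv_{xi}^r}.\tag{3}$$

Take a class $D$ of $\equiv_\varepsilon^r$. For each $x\in\mathcal X$, take any map $f_x:D\to Z$ such that $f_x(e)=f_x(e')$ iff $e\equiv_x^re'$. Put $f(t,s)=(t,(f_x(t,s))_{x\in\mathcal X})$. The $r$-cells are all the sets $f(D)$ obtained in this way. They have three properties.

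- (C1) The $r$-cells cover the points, since each $f_x$ may take any prescribed value at a given argument. The types in an $r$-cell are $r_\varepsilon$-related by (P2).
- (C2) Suppose an $r$-cell contains $(t,z)$ and $t\mathrel{r_u}t'$. Then it contains a point $(t',z')$ with $z'_x=z_x$ for all $x\sqsubseteq u$. Indeed, if $(t,z)=f(t,s)$, take $f(t',s)$ and note that $u\in U_x^i$ for these $x$.
- (C3) Suppose the last group of $u\in U$ contains $i$, and $z,z'$ agree exactly at the coordinates $x\sqsubseteq u$. Then $(t,z)$ and $(t,z')$ lie in a common $\sim_i$-cell. Indeed, let $s,s'$ differ exactly at $u$. Then $(t,s)\equiv_x^{\sim_i}(t,s')$ iff $x\sqsubseteq ui$ iff $x\sqsubseteq u$. So each $f_x$ can be given the values $z_x$ and $z'_x$ at these two arguments.

By (C1) and (P4), Lemma 4 yields a model $M$. Its worlds inherit types and coordinates from their points.

*Claim A. For $x\in\mathcal X$, the relation $\Theta_x$ preserves coordinate $x$.*

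We use induction on $x=yi$. A class of $\Theta_{yi}$ is connected by $i$-links lying in $\Theta_y$. The ends of such a link lie over points $f(e),f(e')$ of one $r$-cell, where $i$ owns $r$. We have $e\equiv_y^re'$, by the induction hypothesis if $y\ne\varepsilon$ and by the choice of $D$ otherwise. By (3), $f_x(e)=f_x(e')$.

*Claim B. For $u\in U$, worlds related by $r\cap\Theta_u$ have $r_u$-related types, and worlds related by $\Theta_u$ have $\theta_u$-related types.*

For the first statement, let $i$ own $r$, and let the worlds lie over $f(e),f(e')$. By Lemma 2 they are $\Theta_{x(u)}$-related. So $e\equiv_{x(u)}^re'$, by Claim A or, if $u=\varepsilon$, by the choice of $D$. Their types are thus joined by steps $r_v$ with $x(u)\sqsubseteq vi$. By (2) and (P2), each step is in $r_u$.

The second statement is trivial for $u=\varepsilon$. Otherwise, a class of $\Theta_u$ is $i$-connected for some $i$. Apply the first statement to each link and use $r_u\subseteq\theta_u$.

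*Claim C. For $u\in U$, let $\Delta_u$ relate worlds that have $\theta_u$-related types and agree at all coordinates $x\sqsubseteq u$. Then $\Delta_u\subseteq\Theta_u$.*

This is trivial for $\varepsilon$. Let $u=vG$. By (P1) and induction, $\Delta_u\subseteq\Delta_v\subseteq\Theta_v$. It remains to show that each class of $\Delta_u$ is $i$-connected for every $i\in G$. By Lemma 4(3), we may argue with points.

Take two points of the class. By (P3), their types are joined by steps $(\sim_i)_u$ and $(\approx_i)_u$. By (C1), (C2), and $r_u\subseteq\theta_u$, we can follow these steps through cells without leaving the class. It therefore suffices to join $(t,z)$ and $(t,z')$, where $z,z'$ agree at all $x\sqsubseteq u$. As $|Z|\ge3$, there is $z''$ that agrees with both at these coordinates and differs from both at every other coordinate. By (C3), the point $(t,z'')$ shares a $\sim_i$-cell with each of them.

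*Preservation of truth.* We show that the map from worlds to types is a surjective bounded morphism for all boxes with protocols in $U$. Claim B is the forth condition. For the back condition, take a world over $(t,z)$.

If $t\mathrel{\theta_u}t'$, any world over $(t',z)$ is $\Theta_u$-related to it by Claim C. If $t\mathrel{r_u}t'$, apply (C2) to its $r$-cell, and choose a world over $(t',z')$ with that same $r$-cell. The two worlds are related by $r\cap\Theta_u$, again by Claim C. The map preserves $p$ and $A_ip$ for $p\in P_0$, so it preserves all static formulae over $P_0$ and $U$. ∎

**Theorem 5.** *For $\varphi\in\mathcal L_{DAIL}$, the following are equivalent: $\vdash\varphi$; $\varphi$ is valid; $\varphi$ is valid on finite models with finite awareness sets.*

*Proof.* Use Theorem 4 and apply Lemmas 5–7 to $\neg\varphi$. ∎

Lemma 7 also tells us exactly when one protocol is always at least as informative as another.

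**Corollary 1.** *$O_up\to O_vp$ is valid iff $u\sqsubseteq v$.*

*Proof.* One direction is MON. Suppose $u\not\sqsubseteq v$. Take two elements with empty awareness sets, and let $p$ hold only at the first. For each prefix $y$ of $u$ or $v$, let $\theta_y$ be total if $y\sqsubseteq v$, and let $(\sim_i)_y$ be total if $yi\sqsubseteq v$. All other relations are the identity. The remarks after Definition 5 give (P1)–(P3). The formula fails at the first element, and Lemma 7 applies. ∎

### 5.3 Complexity and Common Awareness

**Theorem 6.** *Satisfiability for $\mathcal L_{DAIL}$ is EXPTIME-complete.*

*Proof.* For the upper bound, we adapt Pratt's elimination method [18] so that it also refines relations. By Lemma 5, assume $\varphi$ is static, and take $\Phi$ and $U$ as in Lemma 6.

Start with all Boolean-coherent $t\subseteq\Phi$ such that $\Box\psi\in t$ implies $\psi\in t$. For each box, initially relate the sets that contain the same formulae $\Box\psi$ and, for $I_i$ and $[\approx]_i$, meet the condition in (P4). Repeat the following as long as possible.

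- If an inclusion required by (P1)–(P3) fails, intersect its left side with its right side.
- If $\Box\psi\in\Phi\setminus t$ but all sets related to $t$ by the relation of $\Box$ contain $\psi$, delete $t$.

All relations remain equivalence relations, and every step deletes a set or a pair. So the procedure takes exponential time. Accept iff a surviving set contains $\varphi$.

If it accepts, the $\theta_\varepsilon$-class of that set is a pseudo-model in which truth agrees with membership. By Lemma 7, $\varphi$ is satisfiable.

Conversely, take a model of $\varphi$. Consider the subsets of $\Phi$ realized at its worlds and, for each box, the transitive closure of the image of its relation. This structure is contained in the initial one. It satisfies (P1)–(P3), by Lemma 2 and the connectedness of components, and it has a witness for every false box formula. Hence no step deletes any of its sets or pairs, and the procedure accepts.

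For the lower bound, two-agent S5 with common knowledge is EXPTIME-hard and has the finite model property [13]. Translate $K_1,K_2,C$ as $I_a,[\approx]_a,[\circ^+]_a$. A model of the translation is a Kripke model of the original formula. Conversely, a finite Kripke model becomes a model of the translation when all agents are aware of just a set of fresh atoms naming the $K_2$-classes. ∎

Under common awareness, nobody hears an unfamiliar atom, so our treatment of reports is most natural there. The results carry over to this class.

**Theorem 7.** *On models with common awareness, **DAIL** with the additional axioms*
$$A_ip\to O_\varepsilon A_jp,\qquad[\approx]_i^u\varphi\leftrightarrow[\approx]_j\varphi$$
*is sound and weakly complete. This logic has the finite model property and is EXPTIME-complete.*

*Proof.* The second axiom is valid because a class of $\approx$ is $G$-connected for every $G$, so ${\approx}\subseteq\Theta_u$. The first is immediate, and restrictions preserve common awareness.

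In Lemma 6, the new axioms make all awareness sets equal and make all $(\approx_i)_u$ one relation $\approx$. By (P2), it is contained in every $\theta_u$.

In Lemma 7, keep the $\sim_i$-cells. For every $i$, use the sets $\{(t',z)\mid t'\approx t\}$ as $\approx_i$-cells. They partition the points and satisfy (C1) and (C2), while (C3) is unaffected. Their links preserve all coordinates and join $\approx$-related types, so Claims A and B are immediate for these links. The rest of the proof is unchanged, and Lemma 4 gives common awareness.

In Theorem 6, run the procedure for each possible common awareness set within $P_0$, adding the inclusions that make all $(\approx_i)_u$ equal. The lower bound already uses common awareness. ∎

## 6 Quantifying over the Stages of a Discussion

We can reason about any given stage of a discussion and about its end. We now show that the same is not true of all stages at once. Let $[!*]\varphi$ hold iff $[!i_1]\dots[!i_n]\varphi$ holds for all $n\ge0$ and $i_1,\dots,i_n\in\{a,b\}$.

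We use the standard simulation of Turing machines by tiles [7], in the following form. From a machine one can compute a finite tile set, horizontal and vertical compatibility relations $\mathsf H,\mathsf V$, and tiles $\tau_0,\tau_1,\tau_*$. The machine halts on empty input iff, for some $h\ge1$, there is a tiling of $\mathbb N\times\{0,\dots,h\}$ with bottom row $\tau_0\tau_1\tau_1\dots$ and with $\tau_*$ at $(0,h)$. If it halts, all but finitely many columns can be taken to be equal.

**Theorem 8.** *For AIL extended with $[!a]$, $[!b]$, and $[!*]$, the set of valid formulae is not recursively enumerable. The same holds for validity on finite models with common awareness.*

*Proof.* Call $M|\Theta_{a(ba)^n}(w)$ *stage $n$*. Each stage is $a$-connected, so $[\circ^+]_a$ is a universal modality there. An immediately repeated report changes nothing. Hence, at any stage,
$$\mathsf{Next}\,\varphi:=[!b][!a]\varphi,\qquad\mathsf{Alw}\,\varphi:=[!*][!a]\varphi$$
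mean "at the next stage" and "at this and all later stages."

Take atoms $g_a,g_b$ and an atom $q_\tau$ for each tile $\tau$. Below, $i$ ranges over $\{a,b\}$, and $\bar i$ is the other agent. Put
$$\tau^i:=\neg I_i\neg\big(q_\tau\wedge\mathsf{Next}\,I_i\neg(g_a\vee g_b)\big),\qquad\ell:=\neg[\circ^+]_a\neg\bigvee_\tau q_\tau.$$
Thus a $\sim_i$-class displays $\tau$ when it is about to lose a $q_\tau$-world. Let $\chi_i$ be the conjunction of

- $\neg I_{\bar i}\neg g_{\bar i}$ and $\ell\to\bigvee_\tau\tau^i$;
- $\neg(\sigma^i\wedge\tau^{\bar i})$ for all $(\sigma,\tau)\notin\mathsf H$;
- $\neg(\sigma^i\wedge\mathsf{Next}\,\tau^i)$ for all $(\sigma,\tau)\notin\mathsf V$.

Let $\varphi$ be
$$[!a]\Big(g_a\wedge\tau_0^a\wedge[\circ^+]_a\bigwedge_i(g_i\to\tau_1^{\bar i})\wedge\mathsf{Alw}\,[\circ^+]_a\bigwedge_i(g_i\to\chi_i)\wedge\mathsf{Next}\,\neg\mathsf{Alw}\,\neg\tau_*^a\Big).$$
Write $i_j=a$ for even $j$ and $i_j=b$ for odd $j$.

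*If $\varphi$ is satisfiable, the machine halts.* Let $\varphi$ hold at $w$, and choose a stage $h\ge1$ at which $w$ satisfies $\tau_*^a$. This stage contains a $q_{\tau_*}$-world, so $\ell$ holds at all stages up to $h$. Using $\chi_i$, choose worlds $w_0=w,w_1,\dots$ in stage $h$ such that $w_j$ satisfies $g_{i_j}$ and $w_j\sim_{i_{j+1}}w_{j+1}$. They belong to all earlier stages too.

At $(j,n)$, place a tile $\tau$ such that $\tau^{i_j}$ holds at $w_j$ in stage $n$. Since $\tau^i$ is constant on $\sim_i$-classes, we may choose the required bottom row, and also $\tau_*$ at $(0,h)$. The formulae $\chi_i$ ensure horizontal and vertical compatibility.

*If the machine halts, $\varphi$ has a finite model with common awareness.* Take a tiling $\tau(j,n)$ and $N\ge2$ such that all columns from $N-1$ on are equal. Form the clock model with third copies, as in Lemma 3, on the following elements:

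- $e_0,\dots,e_N$, of level $\infty$;
- $d_{j,n}$ for $j\le N$ and $n\le h$, of level $2n+2$ if $j$ is even and $2n+3$ if $j$ is odd;
- one element of level $1$.

For $j\le N$, form a $\sim_{i_j}$-class $c_j$ from the third copies of all $d_{j,n}$, of $e_j$, of $e_{j-1}$ if $j\ge1$, and of $e_N$ if $j=N-1$. All other new classes are singletons. The level of $d_{j,n}$ does not belong to $i_j$, so Lemma 3 applies.

Make $g_{i_j}$ true at $(e_j,2)$ and $q_{\tau(j,n)}$ true at $(d_{j,n},2)$. These atoms are false elsewhere, and the agents are unaware of them. The actual world is $(e_0,2)$.

By Lemma 3, stage $n$ contains all worlds satisfying $g_a\vee g_b$, and it contains $(d_{j,n'},2)$ iff $n'\ge n$. If $n'>n$, that world stays with $(e_j,2)$ at the next stage. If $n'=n$, it is separated from all worlds satisfying $g_a\vee g_b$. Therefore $\tau^{i_j}$ holds on $c_j$ at stage $n$ iff $n\le h$ and $\tau=\tau(j,n)$. Also, $\ell$ holds iff $n\le h$. Every conjunct of $\varphi$ now follows from the tiling. At $(e_N,2)$, column $N-1$ serves as the right neighbor of column $N$.

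Thus, on either class of models, $\neg\varphi$ is valid iff the machine does not halt. ∎

## 7 Related Work

**Awareness.** The models and the static operators without protocols come from [16]. Kubono [15] translates a fragment of AIL into unawareness structures. Neither paper studies communication. Our proofs do not use the completeness theorem of [16]. In particular, we include $A_ip\to[\approx]_iA_ip$ as an axiom, and we use fresh atoms to make a constructed relation the actual A-equivalence.

**Sharing all one knows.** Van Benthem [4], Ågotnes and Wáng [1], and Baltag and Smets [3] study agents who share all their information. There the resulting relation is an intersection of the initial ones. Balbiani, van Ditmarsch, and Lerouvillois [2] treat an asynchronous version. Shi's nested group knowledge [19] is the closest static framework, and it has terms for every finite sequence of our reports. Theorem 3 shows that a complete discussion lies beyond it. Enriching the static language to obtain reduction axioms is the strategy of [5, 3], and the passage through pseudo-models is familiar from distributed knowledge [9, 3].

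**Iterated announcements.** Geanakoplos and Polemarchakis [10] showed that exchanging posterior probabilities can take many rounds. They later showed that essentially arbitrary dialogues can be rationalized [11], and Theorem 2 is an analogue for AIL. Their speakers disclose only part of what they know, whereas ours disclose all that is available to them. Miller and Moss [17] proved that iterated relativization is undecidable. Theorem 8 is in that spirit, while Theorems 5 and 6 identify an unbounded iteration whose limit has a decidable logic.

**Connected components.** Maximal sets connected in several graphs at once are known as common connected components [12] and, in network science, as mutually connected components [6]. Computing them by alternately splitting into components is standard in that literature. To our knowledge, their role as a form of group knowledge and their modal logic have not been studied before.

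## 8 Conclusion

We asked what agents in AIL achieve by telling each other everything they explicitly know. With finite awareness, they reach a well-defined outcome, although it can take exponentially many reports. Nested common and distributed knowledge cannot define this outcome. Its logic is nevertheless completely axiomatizable and decidable in exponential time, whereas the logic of all intermediate stages is not recursively axiomatizable.

Two directions remain open.

- **Finite vocabularies.** Our completeness proof uses fresh atoms. With a fixed finite vocabulary, discussions have bounded length and further laws hold.
- **Other forms of communication.** Private reports, and reports that raise awareness when awareness varies between worlds, require different update operations.
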